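# Double-Sparse Coding with an Unknown Base: Learning a Deep Fast Transform from Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In double-sparse coding, the dictionary is the product of a fast base transform and a sparse synthesis matrix. Existing guarantees assume that the base is given. We show that it can be learned too.

Our base is a product of $L$ layers of constant-size gates. Each gate is an arbitrary orthogonal matrix with entries bounded away from zero, modified by random signs and a small continuous perturbation. The wiring may be unknown if it has logarithmic girth. Known wirings such as stacked butterflies are also covered, under an ordering condition on the gates.

For depths up to $n^{c}$, we recover every layer and the overcomplete synthesis matrix, with exact supports, from noisy samples. Time and sample size are polynomial in the dimension, the inverse accuracy and the condition number of the base. The key step is a factorization algorithm whose errors do not compound from layer to layer. To our knowledge, this is the first noise-tolerant guarantee for real-weighted sparse products of polynomial depth.

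## 1 Introduction

### 1.1 Motivation

Fixed transforms are cheap to apply, while learned dictionaries adapt to data. Rubinstein, Zibulevsky and Elad (2010) combined these advantages by writing a dictionary as $D=\Phi A^*$, with $\Phi$ a fast transform and $A^*$ sparse. Nguyen, Wong and Hegde (2017) proved that $A^*$ can be learned efficiently from noisy samples. Their analysis starts by multiplying the data by $\Phi^T$, so it requires the correct base in advance.

A fast transform is itself a product of sparse matrices. Without a given base, the model becomes
$$y=A_1A_2\cdots A_L\,A^*x+\text{noise},$$
with all $L+1$ factors unknown. Chabiron et al. (2015), Le Magoarou and Gribonval (2016) and Dao et al. (2020) train such products by local optimization, without a guarantee of finding the factors. Estimating the dense matrix $D$ is not enough, because the savings in storage and time come from the factors. Two obstacles stand in the way of recovering them.

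1. **Mixing.** Beyond depth $\log n$, each entry of $\Phi$ sums over many paths. The low-rank blocks used to factor a single butterfly disappear.
2. **Error growth.** One can estimate $A_1$, divide it out, and repeat. If each step loses a constant factor in accuracy, an initial error $n^{-O(1)}$ becomes fatal after $O(\log n)$ layers. Discrete weights can be rounded after each step, but real weights cannot.

### 1.2 Our Contributions

1. We learn both the base and the synthesis matrix from noisy samples, at polynomial depth (Theorem 1). The base may be polynomially close to orthonormal.
2. We prove a stable factorization theorem (Theorem 2). For a polynomially conditioned base, it tolerates adversarial error of inverse-polynomial size in $D$. Thus $O(\log n)$ bits per entry suffice to recover $n^{c}$ layers.
3. For square dictionaries without noise, $O(n\log n)$ samples suffice, even when the base is exponentially ill-conditioned (Corollary 1).

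| Reference | Learned | Weights | Nonzeros per column | Depth | Input |
|---|---|---|---|---|---|
| Nguyen et al. (2017) | $A^*$ only | real | $O(\log n)$ | 1 | noisy samples |
| Neyshabur and Panigrahy (2013) | all factors | $\pm1$ | $d$, growing with $n$ | $\tilde O(\sqrt n/d)$ | matrix |
| Le et al. (2024), dyadic case | all factors, known supports | real | 2 | $\log_2 n$ | noisy matrix |
| This paper | all factors and $A^*$ | real | $O(1)$ | $n^{c}$ | noisy samples |

The closest earlier result is that of Neyshabur and Panigrahy, who round a Gram matrix to integers at every layer. Their depth exponent is better than ours, but they need growing sparsity and discrete weights. The guarantees of Zheng et al. (2023), Le et al. (2024) and Persson et al. (2026) concern a single butterfly and its generalizations. Dao et al. (2022) factor a product of two Monarch matrices.

### 1.3 Techniques

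We follow Arora et al. (2014) and Neyshabur and Panigrahy in reading the outermost layer from correlations between rows. As in Nguyen et al., a spectral initialization is followed by a descent on the recovered support. Two new observations control the errors.

First, the correlations that identify a new layer are almost unaffected, to first order, by errors in earlier layers. Errors from nearby layers fall on other entries, and errors from distant layers cancel. Each new layer is therefore estimated *more* accurately than the residual from which it is computed.

Second, an old error may still grow as we divide out further layers. Once it has grown enough, it can be measured separately from all other errors, and we remove it while it is still small.

The cancellation estimates hold in Frobenius norm, in which the total error is too large to linearize. We transfer them to a Schatten norm of large constant order by interpolation. The other tools are standard: joint diagonalization, matrix concentration, and decoupling by a random partition (Bourgain and Tzafriri, 1987).

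### 1.4 Paper Organization

Section 2 gives the model and results. Sections 3 and 4 describe initialization and descent, and prove Theorem 2. Section 5 concludes. The appendices contain the remaining proofs.

## 2 Setup and Main Results

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_q$ and $\|\cdot\|_{\max}$ for the spectral norm, the Schatten $q$-norm and the largest absolute entry. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. "W.h.p." means with probability $1-n^{-\omega(1)}$.

A *pattern* $\mathcal P$ is a set of matrix positions, and $F|_{\mathcal P}$ zeroes the entries of $F$ outside it. Its *degree* is the largest number of positions in a row or column. A pattern of degree $d$ is a union of $d$ matchings, so restriction to it multiplies any Schatten norm by at most $d$.

### 2.2 Model

Fix integers $r\ge2$ and $s\ge1$ and constants $\tau,\gamma\in(0,1)$. Put $T=\lfloor\gamma\log n\rfloor$.

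There are $n$ *wires* at each level $0,\dots,L$. Layer $j$ consists of $n/r$ disjoint *gates*, each joining $r$ left wires at level $j-1$ to $r$ right wires at level $j$. The matrix $A_j$ has one $r\times r$ block per gate and is zero elsewhere. Set $\Phi=A_1\cdots A_L$ and $D=\Phi A^*$.

**A1.** The gates are independent and have the form
$$g=(1+r\varepsilon^2/3)^{-1/2}\,O_g(I+\varepsilon W_g)S_g.$$
Here $O_g$ is any fixed orthogonal matrix with entries of magnitude at least $\tau$. The entries of $W_g$ are independent and uniform on $[-1,1]$, and $S_g$ is an independent diagonal matrix of uniform random signs.

**A2.** $A^*\in\mathbb R^{n\times m}$ is fixed. Each row and column has between $1$ and $s$ nonzeros, with magnitudes in $[\tau,1/\tau]$.

For the wiring conditions, regard each column of $A^*$ as a gate of layer $L+1$ that touches the wires in its support. A *chain* from $u$ to $v$ is a sequence of gates in which consecutive gates share a wire, the first touches $u$, and the last touches $v$.

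For wires at level $j$, let $d^+(u,v)$ be the length of a shortest chain in layers $>j$. Define $d^-(u,v)$ likewise using layers $\le j$. Both are zero when $u=v$.

**A3.** Distinct wires at the same level satisfy $\max(d^+,d^-)>T$.

**A4.** One of the following holds.

- (i) The wiring is unknown, and the wire–gate incidence graph has no cycle through at most $2T$ gates. This implies A3.
- (ii) The wiring of $\Phi$ is known, including an ordering of each gate's wires, and $\prod_a|O_g[a,a]|\ge(1+\tau)\prod_a|O_g[a,\pi(a)]|$ for every permutation $\pi\ne\mathrm{id}$.

The learner knows the scalar parameters, but neither the matrices $O_g$ nor the support of $A^*$.

For an example of (i), take a $2r$-regular graph of logarithmic girth on $n/r$ vertices (Erdős and Sachs, 1963). Give it an Eulerian orientation and use it to connect each layer to the next. The columns of $A^*$ may be placed in any way that creates no short cycle.

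For an example of (ii), label wires by bit strings and let layer $j$ act on bit $j \bmod \log_2 n$. Let each $O_g$ be a rotation by an angle in $[\pi/12,\pi/5]$, and let the columns of $A^*$ be supported on the pairs of the next layer. This is a stack of butterflies. A3 holds when $2T\le\log_2n$, because short chains on the two sides of a level change disjoint sets of bits.

The samples are independent copies of $y=Dx+e$.

**B1.** The coordinates of $x$ are independent. Each is a uniform sign with probability $k/m$ and zero otherwise, where $1\le k\le m/30$. Independently, $e\sim N(0,\sigma^2I)$.

**B2.** The matrix with columns $A^*_{\bullet i}\otimes A^*_{\bullet i}$ has full column rank and least singular value at least $1/n$.

By diagonal dominance, B2 holds for large $n$ if the normalized columns have pairwise inner products at most $1/(2s)$ in magnitude.

**Definition 1.** Matrices $B_1,\dots,B_L,\hat A$ *$\delta$-recover* the model if there are monomial matrices $\Delta_0=I,\Delta_1,\dots,\Delta_L$ and a signed permutation $\Pi$ such that:

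- $\Delta_{j-1}B_j\Delta_j^{-1}$ has the support of $A_j$ and is within $\delta$ of it in spectral norm;
- the same holds for $\Delta_L\hat A\Pi$ and $A^*$;
- $\|B_1\cdots B_L\hat A\Pi-D\|\le\delta$.

### 2.3 Main Results

The law of $W_g$ is invariant under conjugation by signed permutations. Hence
$$\mathbb E\,gg^T=\mathbb E\,g^Tg=I,\qquad \mathbb E\,g^{-T}g^{-1}=\mathbb E\,g^{-1}g^{-T}=\lambda^2I$$
for a scalar $\lambda=\lambda(r,\varepsilon)$. If $\sigma_a$ are the singular values of $g$, then $\lambda^2-1=r^{-1}\mathbb E\sum_a(\sigma_a-\sigma_a^{-1})^2$. Thus $1\le\lambda\le1+O(\varepsilon^2)$.

There are constants $\varepsilon_0,c_0>0$, depending only on $r,s,\tau,\gamma$, for which the following results hold under A1–A4 whenever
$$\varepsilon\le\varepsilon_0,\qquad L/\varepsilon\le n^{c_0},\qquad 0<\delta<1.$$
Time counts real arithmetic operations, with constant-size eigenproblems at unit cost.

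**Theorem 1 (Learning from noisy samples).** Under B1–B2, an algorithm $\delta$-recovers the model with probability $1-o(1)$, using $\mathrm{poly}(n,\lambda^L,1+\sigma,1/\delta)$ samples and time.

By Lemma 1 below, $\lambda^L\le n\,\mathrm{cond}(\Phi)$ w.h.p. Moreover, $\lambda^L$ is polynomial whenever $\varepsilon^2L=O(\log n)$. This includes constant $\varepsilon$ at any logarithmic depth. It also includes $L=\lfloor n^{c_0/3}\rfloor$ and $\varepsilon=L^{-2}$, where $\Phi$ is within $O(1/L)$ of an orthogonal matrix.

**Theorem 2 (Stable factorization).** W.h.p. over the gates, the following holds for every signed permutation $\Pi$ and every $\tilde D$ with
$$\|\tilde D\Pi-D\|\le\delta\, n^{-1/10}\lambda^{-L}.$$
Given $\tilde D$, the procedure of Section 4 $\delta$-recovers the model in time $\mathrm{poly}(n)\log(2/\delta)$.

**Corollary 1.** Suppose $A^*$ is square and invertible, and B1 holds with $\sigma=0$ and $2\le k\le\alpha\sqrt n$, for a small absolute constant $\alpha$. Then $O(n\log n)$ samples suffice for $\delta$-recovery with probability $1-o(1)$, in time polynomial in $n$ and $\log(1/\delta)$.

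### 2.4 Parameters and Error Measure

Put $\Xi=(L/\varepsilon)\log n$. We write $a\lesssim b$ for $a\le\Xi^Cb$, where the constant $C$ does not depend on $c_0$. The symbol $O_q(a)$ denotes a matrix of Schatten $q$-norm $\lesssim a$. We choose $c_0$ last, so that each of the finitely many factors $\Xi^C$ below is negligible against the fixed powers of $n$ that occur.

Let $\theta=1-\tau^2/4$, and let $t$ be the largest integer with $(2r)^{20t}\theta^{T/4}\le\theta^t$. Then $t=\Theta(\log n)$ and $t\le T/100$. Put $\nu=\theta^t\ge n^{-1/100}$, and fix a constant $q\ge8$ with $n^{1/q}\le\nu^{-1/2}$. Define
$$\beta=\nu^{2/q},\quad \eta_*=\nu^{1/4},\quad \iota=\delta n^{-1/20},\quad K=\lceil3\log_2\log n\rceil,\quad w=\lceil C_w\log\Xi\rceil,$$
where $C_w$ is a large constant. Then $K,w\le t$, $\eta_*\le\beta$, and $\max(\iota,n^{1/q}\nu)\le\eta_*^2$.

Take $\varepsilon_0$ small enough that the following hold:

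- $g$ and $\lambda^{-1}g^{-T}$ have the same sign pattern, entries of magnitude in $[\tau/2,\theta]$, and singular values in $[\theta^{1/2},\theta^{-1/2}]$;
- $\lambda^q\theta\le\theta^{1/2}$;
- under A4(ii), $g$ satisfies the ordering inequality with factor $1+\tau/2$.

**Wiring facts.** The *descendants* of a wire are the wires reached from it by moving right, itself included. A pair at level $i$ is *split at $j$* if its members descend from distinct right wires of one gate of layer $j$. Assumption A3 gives two facts.

**(F1)** Distinct right wires of a gate have $d^+>T$. Hence a wire reaches a gate within $T/2$ layers by at most one path.

**(F2)** If a pair at level $i\le j+T/4$ is split at $j$, its members are distinct, and it is not also split at any $j'\in(j,i]$. Otherwise a chain of length at most $4(i-j)$ would contradict (F1).

A pair at level $i$ split at $j$ has $d^-\le2(i-j)+1$. At any level, let $\mathcal N$ be the pattern of distinct pairs with $d^-\le20t$. Its degree is at most $(2r)^{20t}$, and its pairs have $d^+>T$.

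**Partial products.** Write $A_{i:j}=A_{i+1}\cdots A_j$ and $\tilde A_{i:j}=\lambda^{-(j-i)}A_{i:j}^{-T}$. Define
$$R_i=A_{i:L}A^*,\quad M_i=R_iR_i^T,\quad \Lambda_i=\mathrm{diag}\,M_i,\quad \bar R_i=\Lambda_i^{-1/2}R_i,\quad \Sigma_i=\bar R_i\bar R_i^T.$$
When $\ell$ layers have been estimated, we drop the subscript $\ell$ from $\Lambda,\bar R,\Sigma$ and put
$$G_i=A_{i:\ell}\Lambda^{1/2},\quad \tilde G_i=\tilde A_{i:\ell}\Lambda^{-1/2},\quad P_i=\tilde G_i\tilde G_i^T,\quad J_iX=\tilde G_i^TXG_i.$$
Note that $G_i\Sigma G_i^T=M_i$ and $G_i\tilde G_i^T=\lambda^{-(\ell-i)}I$.

**Lemma 1.** W.h.p., the following hold for all indices.

(a) $A_{i:j}$ and $\tilde A_{i:j}$ have spectral norm $\lesssim1$ and row norms $\gtrsim1$. The diagonal entries of $M_i$ and $P_i$ are $\gtrsim1$.

(b) If $h\le T/2$ and $d^+(u,v)>2h+1$, the $(u,v)$ entries of $M_i$, $\Sigma_i$ and $P_i$ are $\lesssim\theta^h$ in magnitude. In particular, their restrictions to $\mathcal N$ have spectral norm $\lesssim\nu$.

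**Errors.** Let $V_j$ denote the pattern of distinct right wires of a common gate of layer $j$, and also the space of matrices supported on it. Estimates $B_1,\dots,B_\ell$ are *aligned* if
$$B_j=\Delta_{j-1}^{-1}A_j(I+X_j)\Delta_j,\qquad X_j\in V_j,$$
with $\Delta_j$ monomial and $\Delta_0=I$. Under A4(ii), the $\Delta_j$ are diagonal. Define
$$x_j=\lambda^{\ell-j}X_j,\qquad \eta=\max_j\|x_j\|_q,\qquad E=\sum_{j\le\ell}J_jx_j,\qquad \rho=\beta\eta+\iota.$$

We always rescale the columns of $B_\ell$ so that the residual $\hat R=B_{0:\ell}^{-1}\tilde D$ has unit rows. For $\ell=0$, this scaling is absorbed into $B_1$ once it is computed. Put $\hat\Sigma=\hat R\hat R^T$.

Signed relabelings do not affect our algorithms. In the analysis we may therefore take $\Pi=I$ and $\Delta_\ell=\Lambda^{1/2}(I+\Omega)$, with $I+\Omega$ positive diagonal. Downward induction on $i$ gives
$$\Delta_iB_{i:\ell}=G_i\,(I+J_{i+1}x_{i+1})\cdots(I+J_\ell x_\ell)\,(I+\Omega).\tag{1}$$

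## 3 Stage 1: Initialization

Suppose $\ell<L$ layers have been estimated. For a gate $g$ of layer $\ell+1$, the rows of $\bar R_\ell$ at its left wires span the same space as the rows of $\bar R_{\ell+1}$ at its right wires. The latter rows are nearly orthonormal. We identify them through their correlations with other gates. Below, a subscript $g$ selects the left wires of $g$.

**Algorithm 1: Initializing one layer.** Put $\zeta=\eta_*^{1/3}$.

1. *Find the gates*, unless the wiring is known.
   - If $\ell<L-K$, group $a$ with $a'$ when fewer than $r$ wires $v$ satisfy both $|\hat\Sigma_{av}|\ge\zeta$ and $|\hat\Sigma_{a'v}|\le\zeta^2$.
   - Otherwise, threshold $\hat R$ at $\zeta$ and group rows with equal supports.
2. *Form candidates.* For each gate $g$, form the matrices $\hat\Sigma_{gg}^{-1/2}F\hat\Sigma_{gg}^{-1/2}$.
   - If $\ell<L-K$, let $F$ range over $\hat\Sigma_{gg'}\hat\Sigma_{g'g'}^{-1}\hat\Sigma_{g'g}$ for $g'\ne g$.
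   - Otherwise, let $F$ range over $\hat R_{gv}\hat R_{gv}^T$ for columns $v$.
3. *Split.* Start with the subspace $\mathbb R^r$. For any current subspace of dimension above one, choose the candidate whose compression has the largest gap between consecutive eigenvalues, and split at that gap. This ends with an orthonormal basis $\hat U_g$.
4. *Return* $B_{\ell+1}$ with blocks $\hat\Sigma_{gg}^{1/2}\hat U_g$. Under A4(ii), order each block's columns to maximize the absolute product of its diagonal.

The first lemma shows that the required gaps exist. For a wire $a$ at level $j$ and a gate $g'$ of layer $j$, let $f_a(g')=\sum_c\Sigma_j[a,c]^2$, summed over the right wires $c$ of $g'$.

**Lemma 2 (Separation).** W.h.p., for every $j\le L-K$ and all distinct right wires $a,b$ of a gate $g$ of layer $j$, some $g'\ne g$ has $|f_a(g')-f_b(g')|\gtrsim1$. Also, some $c\ne a$ has $d^+(a,c)\le2K$ and $|\Sigma_j[a,c]|\gtrsim1$.

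The next lemma is the reason errors do not compound. Let $\mathcal C$ be the pattern at level $\ell$ given by $d^+\le w$. It includes the diagonal and has degree $\lesssim1$.

**Lemma 3 (Insensitivity).** W.h.p., for all $j\le\ell\le L$ and all $X\in V_j$,
$$\|((J_jX)\Sigma)|_{\mathcal C}\|_q\lesssim\beta\|X\|_q.$$
If $\ell\ge L-K$, the same bound holds for $((J_jX)\bar R)|_{\operatorname{supp}\bar R}$.

Suppose $\eta\le\eta_*$. The input assumption and Lemma 1 give $\|G_0^{-1}(\tilde D-D)\|_q\le\iota$. By (1),
$$(I+\Omega)\hat R=\bar R-E\bar R+O_q(\eta^2+\iota).$$
Taking squared row norms gives $(I+\Omega)^2=I-2\,\mathrm{diag}(E\Sigma)+O_q(\rho)$. Lemma 3 then yields
$$\Omega=O_q(\rho),\qquad \hat R=\bar R-E\bar R+O_q(\rho),\qquad \hat\Sigma=\Sigma-E\Sigma-\Sigma E^T+O_q(\rho),\tag{2}$$
and
$$(\hat\Sigma-\Sigma)|_{\mathcal C}=O_q(\rho),\qquad (\hat R-\bar R)|_{\operatorname{supp}\bar R}=O_q(\rho)\ \text{ if }\ell\ge L-K.\tag{3}$$

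**Theorem 3.** On the events of Lemmas 1–3, suppose $B_1,\dots,B_\ell$ are aligned with $\eta\le\eta_*$. Then Algorithm 1 extends them to an aligned sequence with $\|X_{\ell+1}\|_q\lesssim\beta\eta_*$.

Appendix B proves Lemma 2 and Theorem 3. Appendix C proves Lemma 3.

## 4 Stage 2: Descent

The weight $\lambda^{\ell-j}$ of an old error grows with $\ell$. Call layer $j$ *active* when $\lambda^{\ell-j}\ge\beta^{-1/2}$.

**Algorithm 2: One descent step.**

1. An *ordinary* step uses $F=\hat\Sigma$ and updates the active layers. A *final* step has $\ell=L$ and updates all layers. It obtains $\hat A$ by thresholding $\hat R$ at $\zeta$, and uses $F=(\hat R-\hat A)\hat A^T$.
2. For each updated layer $j$, put $i=\min(j+w,\ell)$, $\hat H=B_{j:i}$ and $\hat G=B_{i:\ell}$. Compute
$$Y_j=\Big[\hat H\,\mathrm{diag}(\hat G^{-T}\hat G^{-1})^{-1}\;\hat G^{-T}F\hat G^T\;\mathrm{diag}(\hat G\hat\Sigma\hat G^T)^{-1}\hat H^{-1}\Big]\Big|_{V_j},$$
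where $V_j$ is read from the blocks of $B_j$.
3. Simultaneously replace each such $B_j$ by $B_j(I+Y_j)$, and renormalize the residual.

**The full procedure.** For each layer in turn, run Algorithm 1 and then $\lceil\log_2n\rceil$ ordinary steps. Finish with $O(\log(n/\delta))$ final steps. Output $B_1,\dots,B_L$ and the thresholded residual $\hat A$.

### 4.1 Isolating One Layer's Error

With $i=\min(j+w,\ell)$, let $\mathcal P_j$ be the pairs at level $i$ split at $j$. This pattern has degree $\lesssim1$. Write $H=A_{j:i}$ and $\tilde H=\tilde A_{j:i}$, and define
$$\mathcal S_j(F)=(\tilde G_iFG_i^T)|_{\mathcal P_j},\qquad \mathcal T_j(F)=\lambda^{2(i-j)}\big[H\,(\mathrm{diag}\,P_i)^{-1}\mathcal S_j(F)\,\Lambda_i^{-1}\tilde H^T\big]\big|_{V_j}.$$
Then $\|\mathcal T_j(F)\|_q\lesssim\|\mathcal S_j(F)\|_q$.

Put $y_j=\lambda^{\ell-j}\Delta_jY_j\Delta_j^{-1}$. The factors $\Delta_i$ cancel in the formula for $Y_j$. That formula reads $\hat G^{-T}F\hat G^T$ only on $\mathcal P_j$, because $\hat H$ has the true wiring. If $\hat H$, $\hat G$ and $\hat\Sigma$ were exact, $y_j$ would equal $\mathcal T_j(F)$.

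**Lemma 4.** W.h.p., the following hold for all $j,j'\le\ell\le L$ and all $X\in V_{j'}$, with $E'=J_{j'}X$.

(a) $\|\mathcal S_j(\Sigma)\|_q\lesssim\eta_*^2$.

(b) If $j'\ne j$, then $\|\mathcal S_j(E'\Sigma)\|_q\lesssim\beta\|X\|_q$.

(c) If $j'=j$, then $\|\mathcal T_j(E'\Sigma)-X\|_q\le\frac12\|X\|_q$.

(d) If $j$ is active, then $\|\mathcal S_j(\Sigma E'^T)\|_q+\|\mathcal S_j(E'^T\Sigma)\|_q\lesssim\beta^{1/8}\|X\|_q$.

The proof is in Appendix C. Lemmas 3 and 4 are uniform in $X$, so they apply to errors that depend on the gates.

### 4.2 Preserving Alignment

**Lemma 5.** Suppose $\eta\le\eta_*$ and $\|y_j\|_q\lesssim\eta_*$ for all $j$, with $y_j=0$ for layers not updated. Then the new estimates are aligned, with $x_j^+=x_j+y_j+O_q(\beta\eta)$.

*Proof.* Write $I+Z_j=(I+X_j)(I+\lambda^{j-\ell}y_j)$. Both $X_j$ and $y_j$ have zero diagonal, so $\|\mathrm{diag}\,Z_j\|_q\lesssim\lambda^{j-\ell}\eta\eta_*$. Set $\Theta_0=I$ and
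$$\Theta_j=\mathrm{diag}\big(A_j^{-1}\Theta_{j-1}A_j(I+Z_j)\big),\qquad I+X_j^+=A_j^{-1}\Theta_{j-1}A_j(I+Z_j)\Theta_j^{-1}.$$
This is an aligned representation with $\Delta_j^+=\Theta_j\Delta_j$.

On diagonal matrices, the map $\Theta\mapsto\mathrm{diag}(A_j^{-1}\Theta A_j)$ has coefficients $A_j[a,b]\,A_j^{-T}[a,b]$. They are nonnegative, with all row and column sums equal to one, so the map is an $\ell_q$ contraction. Therefore $\phi_j=\|\Theta_j-I\|_q$ satisfies
$$\phi_j\le(1+2\|Z_j\|)\phi_{j-1}+\|\mathrm{diag}\,Z_j\|_q.$$
Since $\sum_j\|Z_j\|\le1$, we get $\phi_j\lesssim\lambda^{j-\ell}\eta\eta_*$. Substituting this into the formula for $X_j^+$ proves the lemma. ∎

### 4.3 Convergence

**Theorem 4.** On the events above, suppose $\eta\le\eta_*$. An ordinary step gives
$$\|x_j^+\|_q\le\tfrac12\|x_j\|_q+\Xi^C\beta^{1/8}\eta_*$$
for active $j$, and changes every other $x_j$ by $O_q(\beta\eta_*)$. A final step gives $\eta^+\le\frac34\eta+\Xi^C\iota$.

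*Proof.* Let $E_>=\sum_{j'>i}J_{j'}x_{j'}$. By (1) and (2), $\Delta_i\hat G=G_iN$ with $N=I+E_>+O_q(\rho)$. The middle factor of the update is thus, after scaling, $\mathcal S_j(N^{-T}FN^T)$. The scaled outer factors differ from those of $\mathcal T_j$ by $\lesssim\eta+\iota$ in spectral norm.

In an ordinary step,
$$N^{-T}\hat\Sigma N^T=\Sigma-E\Sigma-\Sigma E^T-E_>^T\Sigma+\Sigma E_>^T+O_q(\rho).$$
By Lemma 4(a), its image under $\mathcal S_j$ is $O_q(\eta_*)$, so the errors in the outer factors contribute $O_q(\eta_*^2)$. Parts (a), (b) and (d) give
$$y_j=-\mathcal T_j((J_jx_j)\Sigma)+O_q(\beta^{1/8}\eta_*).$$

In a final step, (2) shows that thresholding finds $\operatorname{supp}A^*$. By (3), $\hat A=\bar R+O_q(\rho)$, and hence $F=-E\Sigma+O_q(\rho)$. Part (b) gives
$$y_j=-\mathcal T_j((J_jx_j)\Sigma)+O_q(\rho).$$
In both cases, Lemma 4(c) and Lemma 5 finish the proof. ∎

*Proof of Theorem 2.* We show by induction that $\eta\le\eta_*$ throughout, and that $\eta\le\eta_*/4$ after the ordinary steps for each layer. Adding a layer multiplies the old weights by $\lambda\le2$. With Theorem 3, this leaves $\eta\le\eta_*/2$.

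An inactive layer starts with $\|X_j\|_q\lesssim\beta\eta_*$. It undergoes at most $L\lceil\log_2n\rceil\lesssim1$ changes of that size, and its weight is below $\beta^{-1/2}$. Hence $\|x_j\|_q\lesssim\beta^{1/2}\eta_*$.

For an active layer, Theorem 4 keeps $\|x_j\|_q\le\eta_*$ and reduces it to $\lesssim\beta^{1/8}\eta_*$ within $\lceil\log_2n\rceil$ steps. Both bounds are below $\eta_*/4$. They use only the hypothesis $\eta\le\eta_*$, so their constants do not accumulate across layers.

The final steps reduce $\eta$ to $\lesssim\iota$. By (1) and (3), every error in Definition 1 is then $\lesssim\iota=\delta n^{-1/20}$, and so at most $\delta$. The supports are exact because the true nonzero entries are bounded away from zero. ∎

## 5 Conclusion

The base in double-sparse coding need not be supplied. Under A1–A4, its entire circuit can be learned from noisy data along with the synthesis matrix.

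The result is asymptotic. The exponent $c_0$ is small, and the sample bound of Theorem 1 is a much larger polynomial than the bound available for a known base. Assumption A3 excludes wirings in which a layer retraces the previous one, such as a butterfly followed by its transpose.

Our method also needs $\varepsilon>0$, since an exactly orthogonal base has $\Phi\Phi^T=I$. This restriction may be inherent: related products of random rotations are conjectured to be pseudorandom (Vaikuntanathan and Zamir, 2026; see also Pillai et al., 2026).

## Appendix A: Auxiliary Lemmas

Replacing one layer $A_i$ by $A_iS$, with $S$ a fresh diagonal sign matrix, preserves the joint law of the gates. We call this *inserting signs at level $i$*. It lets us condition on the gates and use only the randomness of $S$.

Let $H,H'\in\{A_{i-h:i},\tilde A_{i-h:i}\}$ with $h\le T/2$. By (F1), their entries are at most $\theta^h$ in magnitude. If $Q$ depends only on layers $>i$, Hoeffding's inequality gives w.h.p.
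$$|(HQ)_{uv}|\le\theta^h\|Q_{\bullet v}\|\log n.\tag{4}$$
If row $u$ of $H$ and row $v$ of $H'$ have disjoint supports, condition also on the signs in the second support. This gives w.h.p.
$$|(HQH'^T)_{uv}|\le\theta^h\|Q\|\|H'\|\log n.\tag{5}$$

**Proof of Lemma 1.** The arguments for $A$ and $\tilde A$ are identical.

*Row and column norms.* For a row vector $z$ independent of a layer $A$,
$$\|zA\|^2-\|z\|^2=\sum_gz_g(gg^T-I)z_g^T.$$
The summands are independent, centered and bounded by $\|z_g\|^2$. Also $\sum_g\|z_g\|^4\le r\|z\|_\infty^2\|z\|^2$. Hoeffding's inequality gives w.h.p.
$$\big|\|zA\|-\|z\|\big|\le\|z\|_\infty\log n.\tag{6}$$
The same holds for columns multiplied on the left. Take a union bound over all partial products.

We show by induction on length that all row and column norms are at most $\log^2n$. A product of length $h\le T/2$ has entries at most $\theta^h$. By (4) and the induction hypothesis, longer products have entries at most $\mu=\theta^{\lfloor T/2\rfloor}\log^3n$. Summing (6) bounds each norm by
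$$1+\big((1-\theta)^{-1}+L\mu\big)\log n\le\log^2n.$$

For the lower bound, take $h_0=\lceil C\log\log n\rceil$ with $C$ large. Up to length $h_0$, row norms are at least $\theta^{h_0/2}$. By (6), all later changes total at most $(\theta^{h_0}/(1-\theta)+L\mu)\log n\le\theta^{h_0/2}/2$.

*Spectral norms.* For a partial product $G$ and the next layer $A$, write
$$GAA^TG^T-GG^T=\sum_gG_{\bullet g}(gg^T-I)G_{\bullet g}^T.$$
The summands have norm at most $b=r\log^4n$, and their total variance is at most $b\|G\|^2$. The matrix Bernstein inequality (Tropp, 2012) gives $\|GA\|\le\|G\|+\sqrt b\log^2n$ w.h.p. Summing over layers proves $\|A_{i:j}\|\lesssim1$.

*Diagonals.* For a row $z$ of $A_{i:L}$, the diagonal of $M_L$ contributes $\gtrsim1$ to $zM_Lz^T$. If $L-i\le T/2$, the off-diagonal contribution vanishes by A3.

Otherwise, insert signs at level $L$ and partition the off-diagonal support of $M_L$ into $O(1)$ families of disjoint pairs. Hoeffding's inequality bounds each family's contribution by $\lesssim\|z\|_\infty\|z\|\lesssim\mu$. Thus the entries of $\Lambda_i$ are $\gtrsim1$, and they are $\lesssim1$ by the spectral bound. The bound for $\mathrm{diag}\,P_i$ follows.

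*Part (b).* If at least $h$ layers remain, $u$ and $v$ have disjoint descendants $h$ layers later, and (5) applies. If fewer remain, the entry is zero. The bound on $\mathcal N$ follows from its degree and the definition of $t$. ∎

## Appendix B: Analysis of Initialization Algorithm

### B.1 Proof of Lemma 2

Let $\mathcal H$ be the set of gates of layer $j+K$ reached from $a$. By (F1), there are $N=r^{K-1}\ge\log^2n$ of them. Each $h\in\mathcal H$ has exactly one left wire $u_h$ descending from $a$. Choose another left wire $u_h'$.

Let $\mathcal A$ be the set of level-$j$ ancestors of the wires $u_h'$. Then $|\mathcal A|\lesssim1$, and every $c\in\mathcal A$ has $c\ne a$ and $d^+(a,c)\le2K$. Let $g_c$ be the gate with right wire $c$. By (F1), $g_c\ne g$.

*Reduction to a small-ball estimate.* Define $z_c\ge0$ by $z_c^2=\sum_v\Sigma_j[b,v]^2$, summed over the right wires $v$ of $g_c$ with $d^+(b,v)\le T/2$. Neither $b$ nor any such $v$ reaches $\mathcal H$, since otherwise $d^+(a,b)\le T$. So $z_c$ does not depend on the gates in $\mathcal H$. By (F1) and Lemma 1(b), up to errors $\lesssim\nu$,
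$$f_a(g_c)=\Sigma_j[a,c]^2,\qquad f_b(g_c)=z_c^2.$$

Let $M'=A_{j:j+K}\Lambda_{j+K}A_{j:j+K}^T$, and let $\Sigma'$ be its correlation matrix. The entries $(a,a)$, $(c,c)$ and $(a,c)$ of $M_j$ read $M_{j+K}$ only on its diagonal and on $\mathcal N$. Hence $|\Sigma'_{ac}-\Sigma_j[a,c]|\lesssim\nu$. It suffices to show that w.h.p.
$$\max_{c\in\mathcal A}\big||\Sigma'_{ac}|-z_c\big|\gtrsim1.\tag{7}$$
The same argument with $z_c=0$ gives the second assertion.

*The estimate.* Condition on all gates outside $\mathcal H$, with $\Lambda_{j+K}$ satisfying Lemma 1. Let $Q_h=h\Lambda_hh^T$, where $\Lambda_h$ is the block of $\Lambda_{j+K}$ at the right wires of $h$. These matrices are independent, with entries $\lesssim1$.

The map $Y\mapsto YY^T$ sends Lebesgue measure on $r\times r$ matrices to $c_r(\det Q)^{-1/2}dQ$. Since $h$ has density $O(\varepsilon^{-r^2})$ and $\det Q_h\gtrsim1$, the density of $Q_h$ is $\lesssim1$.

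Fix all entries of the symmetric matrices $Q_h$ except $\xi_h=Q_h[u_h,u_h']$. By (F1), this fixes the diagonal of $M'$. With $H=A_{j:j+K-1}$, the vector $(M'_{ac})_{c\in\mathcal A}$ is affine in $\xi$, with linear part
$$\xi\mapsto H\sum_hH[a,u_h]\,\xi_h\,\mathbf e_{u_h'}.$$
This map has least singular value at least $\theta^{K/2}(\tau/2)^K\gtrsim1$. The same holds after normalizing to $\Sigma'$.

By the Cauchy–Binet formula, some $N\times N$ minor of the normalized map is at least $\Xi^{-CN}$ in magnitude. The set of $\xi$ for which the left side of (7) is at most $\kappa$ therefore has volume at most $(4\kappa\,\Xi^C)^N$.

Integrating over the other entries bounds its probability by $(\kappa\,\Xi^{C'})^N$. Taking $\kappa=\Xi^{-C'}/2$ gives $2^{-N}=n^{-\omega(1)}$. ∎

### B.2 Proof of Theorem 3

By (2), all entries of $\hat R-\bar R$ and $\hat\Sigma-\Sigma$ are $\lesssim\eta_*$.

**Wiring.** Assume A4(i). Call distinct gates of layer $\ell+1$ *linked* if they have right wires $b,c$ with $d^+(b,c)\le T/2$. By girth, there is at most one such pair. For left wires $a$ of $g$ and $v$ of $g'$, Lemma 1 gives
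$$M_\ell[a,v]=g[a,b]\,M_{\ell+1}[b,c]\,g'[v,c]$$
up to error $\lesssim\nu$ when the gates are linked. When they are not, $|M_\ell[a,v]|\lesssim\nu$.

Let $\ell<L-K$. If $a,a'$ belong to the same gate, their correlations with any outside wire are comparable up to a factor $\lesssim1$ and an error $\lesssim\nu$. So no outside wire is counted in step 1. Neither is $a'$, and the count is below $r$.

Now suppose $a$ belongs to $g$ and $a'$ to $g''\ne g$. Take distinct right wires $b_1,b_2$ of $g$. Lemma 2 gives gates $g_1,g_2\ne g$ such that a right wire of $g_i$ is within distance $2K$ of $b_i$ and has correlation $\gtrsim1$ with it.

If $g''$ were equal or linked to each of $g_1$ and $g_2$, there would be a cycle through $g$ with at most $T+4K+4\le2T$ gates. So some $g_i$ is neither equal nor linked to $g''$, and all $r$ of its left wires are counted.

Let $\ell\ge L-K$. By (F1), the nonzero entries of $\bar R$ are $\gtrsim1$, so thresholding finds its support. Rows of one gate have equal supports. Equal supports in different gates would give two linking pairs, which is impossible.

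**Weights.** The true normalized gate $N_g$ is the block of $\Lambda_\ell^{-1/2}A_{\ell+1}\Lambda_{\ell+1}^{1/2}$ at $g$. By (F1) and Lemma 1, $\|\Sigma_{gg}-N_gN_g^T\|\lesssim\nu$. Put $U_g=(N_gN_g^T)^{-1/2}N_g$, which is orthogonal.

First let $\ell<L-K$. No wire is within distance $T/2$ of two right wires of $g$. So the candidate for $g'$, computed from $\Sigma$, is within $\lesssim\nu$ of
$$U_g\,\mathrm{diag}\big(f_a(g')\big)_a\,U_g^T.$$
By Lemma 2, any two columns of $U_g$ are separated by an eigenvalue difference $\gtrsim1$ in some candidate.

If $\ell\ge L-K$, the rows of $\bar R_{\ell+1}$ at the right wires of $g$ are unit vectors with disjoint supports of size $\lesssim1$. The exact candidates are again diagonal in the basis $U_g$, with the same separation property.

We now argue by induction over the at most $r-1$ splits. Each selected candidate has a gap $\gtrsim1$. By the Davis–Kahan theorem, each resulting subspace is close to a span of columns of $U_g$. Its error is $\lesssim$ the sum of $\nu$ and the errors in the blocks used by the *selected* candidates.

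A selected $g'$ must have $\|\Sigma_{gg'}\|\gtrsim1$. For large $C_w$, Lemma 1(b) places all the blocks it uses inside $\mathcal C$. Likewise, a selected column uses only entries in $\operatorname{supp}\bar R$. Each entry is used by $\lesssim1$ gates.

Sum the $q$-th powers of the errors over gates and apply (3), noting that the entrywise $\ell_q$ norm is at most the Schatten norm. Up to a signed permutation of columns,
$$B_{\ell+1}=\Lambda_\ell^{-1/2}A_{\ell+1}\Lambda_{\ell+1}^{1/2}+O_q(\rho+n^{1/q}\nu).$$
Under A4(ii), step 4 finds the right order, since row and column scalings do not change which permutation maximizes the product.

Using $\Omega=O_q(\rho)$, we obtain $A_{\ell+1}^{-1}\Delta_\ell B_{\ell+1}=\Lambda_{\ell+1}^{1/2}+O_q(\beta\eta_*)$. This matrix is block diagonal. Factoring out its diagonal on the right gives $(I+X_{\ell+1})\Delta_{\ell+1}$ with the stated bound. ∎

## Appendix C: Analysis of Main Algorithm

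We use two standard results.

- **Matrix Khintchine** (see Tropp, 2012). For fixed matrices $T_u$ of dimension $O(n)$ and independent signs $s_u$, the $L^p$ norm of $\|\sum_us_uT_u\|$ is at most $C\sqrt{p+\log n}\,\max(\|\sum T_uT_u^T\|,\|\sum T_u^TT_u\|)^{1/2}$.
- **Schatten interpolation** (see Simon, 2005). A linear map on matrices with norm $a$ for the Frobenius norm and $b$ for the spectral norm has norm $O(a^{2/q}b^{1-2/q})$ for $\|\cdot\|_q$.

We take $p=\log^2n$, so Markov's inequality turns $L^p$ bounds into w.h.p. bounds. All patterns below are deterministic.

### C.1 Cancellation Estimates

**Claim 1.** Let $U_1,U_2,W$ be fixed with spectral norms $\lesssim1$. Let $\mathcal P,\mathcal P'$ have degree at most $d$, and let $S$ be a random diagonal sign matrix. The Frobenius operator norm of
$$X\mapsto(U_1SU_2\,X|_{\mathcal P'}\,W^T)|_{\mathcal P}$$
has $L^p$ norm $\lesssim d^2(\|U_1\|_{\max}+\|U_2\|_{\max})$.

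*Proof.* Split both patterns into matchings. For one pair of matchings, the matrix of the map is the entrywise product of a submatrix of $U_1SU_2$ with a rearranged submatrix $W'$ of $W$. Restricting $U_1$ and $U_2$ accordingly, it equals $\sum_us_uT_u$, where
$$T_u=\mathrm{diag}(U_1[\cdot,u])\,W'\,\mathrm{diag}(U_2[u,\cdot]).$$
We have
$$\sum_uT_u^TT_u\preceq\|U_1\|_{\max}^2\|W\|^2\|U_2\|^2I,\qquad \sum_uT_uT_u^T\preceq\|U_2\|_{\max}^2\|W\|^2\|U_1\|^2I.$$
Apply the matrix Khintchine inequality. ∎

**Claim 2 (Distant layers).** Let $\mathcal P,\mathcal P'$ have degree $\lesssim1$, with $\mathcal P$ consisting of pairs at level $i$ split at a layer $j\ge i-t$. Let $H_1,H_2\in\{A_{i:i+2t},\tilde A_{i:i+2t}\}$. Let $U,W$ depend only on layers $>i+2t$ and have norms $\lesssim1$. Then w.h.p. the map
$$X\mapsto(H_1U\,X|_{\mathcal P'}\,W^TH_2^T)|_{\mathcal P}$$
and its adjoint have norm $\lesssim\beta$ for $\|\cdot\|_q$.

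*Proof.* Factor $H_a=H_a'H_a''$ at level $i+t$ and insert signs there. By (F2), every term of the map contains a product $s_us_v$ with $u\ne v$.

Let $I_1$ be the diagonal projector onto a uniformly random set of wires, and put $I_0=I-I_1$. The map is four times the average over $I_1$ of
$$X\mapsto\big(H_1'SI_1H_1''U\,X|_{\mathcal P'}\,(H_2'SI_0H_2''W)^T\big)\big|_{\mathcal P}.$$
Condition on $I_1$ and the signs outside it. We have $\|H_1'\|_{\max}\le\nu$, and $\|H_1''U\|_{\max}\lesssim\nu$ by (4). Claim 1 and Jensen's inequality give Frobenius operator norm $\lesssim\nu$.

For the spectral norm, both the map and its adjoint have norm $\lesssim1$. Interpolation gives $\nu^{2/q}=\beta$. ∎

**Claim 3 (Nearby layers).** Let $H_1,H_2\in\{A_{i_1:i'},\tilde A_{i_1:i'}\}$ and $H_3,H_4\in\{A_{i_2:i'},\tilde A_{i_2:i'}\}$, and put $h=i'-\max(i_1,i_2)$. Let $\mathcal P,\mathcal P'$ be patterns of degree at most $d$ at levels $i_1,i_2$, consisting of pairs split at layers $>i'-5t$. Let $P,Q$ depend only on layers $>i'$, with norms $\lesssim1$ and restrictions to $\mathcal N$ of norm $\lesssim\nu$.

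W.h.p., replacing $P$ and $Q$ by their diagonals changes the map
$$X\mapsto(H_1PH_3^T\,X|_{\mathcal P'}\,H_4QH_2^T)|_{\mathcal P}$$
by $\lesssim d^2(\theta^{2h/q}+\nu)$ in operator norm for $\|\cdot\|_q$. If $P$ is diagonal, the change is $\lesssim d^2\nu$.

*Proof.* Discard the entries of $P,Q$ on $\mathcal N$, at cost $\lesssim d^2\nu$. Let $P^\circ,Q^\circ$ be the remaining off-diagonal parts. A term of the map has the form
$$H_1[a,u]\,P_{uu'}\,H_3[a',u']\,X_{a'b'}\,H_4[b',v']\,Q_{v'v}\,H_2[b,v].$$
Both $(u,v)$ and $(u',v')$ are distinct pairs with $d^-\le10t$. If $u=u'$, then $d^-(v,v')\le20t$, so $Q^\circ_{v'v}=0$. Symmetrically, $v=v'$ forces $P^\circ_{uu'}=0$. The mixed terms thus vanish, which proves the last assertion.

In the part containing both $P^\circ$ and $Q^\circ$, the four indices $u,v,u',v'$ are distinct. Indeed, $u=v'$ or $v=u'$ would select an entry on $\mathcal N$. For $h=0$ the claimed bound is trivial, so assume $h\ge1$.

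Insert signs at level $i'$. This part is then $16$ times the average over $I_1$ of
$$X\mapsto(H_1SI_1P^\circ I_0SH_3^T\,X|_{\mathcal P'}\,H_4SI_0Q^\circ I_0SH_2^T)|_{\mathcal P}.$$
Apply Claim 1 to the signs in $I_1$. We have $\|H_1\|_{\max}\le\theta^h$. By Hoeffding's inequality, $\|P^\circ I_0SH_3^T\|_{\max}$ has $L^p$ norm $\lesssim\theta^h$. The Frobenius operator norm is therefore $\lesssim d^2\theta^h$. Interpolate with the spectral bound $\lesssim d^2$. ∎

### C.2 Proof of Lemma 3

If $\ell-j\ge2t$, both maps are adjoints of maps in Claim 2, with $i=j$ and $\mathcal P=V_j$.

Otherwise, $J_jX$ is supported on pairs $(u,u')$ split at $j$, which have $d^+(u,u')>T$. For $(u,v)\in\mathcal C$, this forces $d^+(u',v)>T/2$. So the first map reads $\Sigma$ only on a pattern of degree $\lesssim(2r)^{4t}$, where its entries are $\lesssim\theta^{T/4}$. Its norm is $\lesssim\nu\le\beta$.

The second map is zero in this case, because $u$ and $u'$ cannot reach a common column when $\ell\ge L-K$. ∎

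### C.3 Proof of Lemma 4

**(a)** If $\ell-i\ge t$, then (5) bounds every entry of $\mathcal S_j(\Sigma)$ by $\lesssim\nu$. Otherwise $\mathcal S_j$ reads $\Sigma$ only on $\mathcal N$, which gives the same bound. The Schatten norm is thus $\lesssim n^{1/q}\nu\le\eta_*^2$.

**(b)** If $|j-j'|\ge3t$, then $|i-j'|\ge2t$. Claim 2 applies directly when $j'>j$, and to the adjoint when $j'<j$.

Otherwise put $i'=\min(\max(i,j')+t,\ell)$. Then
$$\mathcal S_j(E'\Sigma)=\big(\tilde A_{i:i'}P_{i'}\tilde A_{j':i'}^T\,X\,A_{j':i'}M_{i'}A_{i:i'}^T\big)\big|_{\mathcal P_j}.$$
In Claim 3, either $h=t$, or $i'=\ell$ and $P_{i'}=\Lambda^{-1}$ is diagonal. So we may replace $P_{i'}$ and $M_{i'}$ by their diagonals at cost $\lesssim\beta$. A surviving term would require a pair at level $i'$ split at both $j$ and $j'$. By (F2), there is none.

**(c)** Put $P=(\mathrm{diag}\,P_i)^{-1}P_i$ and $Q=M_i\Lambda_i^{-1}$. Both have unit diagonal, and
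$$\mathcal T_j(E'\Sigma)=\lambda^{2(i-j)}(HP\tilde H^TXHQ\tilde H^T)|_{V_j}.$$
Since $H\tilde H^T=\lambda^{-(i-j)}I$, replacing $P$ and $Q$ by $I$ gives exactly $X$.

Apply Claim 3 at level $i$ with $d=r$. Either $h=w$, or $i=\ell$ and $P=I$. The error has operator norm at most
$$\Xi^C\lambda^{2w}(\theta^{2w/q}+\nu)\le\Xi^C(\theta^{w/q}+\lambda^{2w}\nu).$$
Here $C$ does not depend on $C_w$. Choosing $C_w$ large and then $c_0$ small makes this at most $1/2$.

**(d)** The two maps are
$$X\mapsto(\tilde G_i\Sigma G_{j'}^T\,X^T\,\tilde G_{j'}G_i^T)|_{\mathcal P_j},\qquad X\mapsto(\tilde G_iG_{j'}^T\,X^T\,\tilde G_{j'}\Sigma G_i^T)|_{\mathcal P_j}.$$
For $|j-j'|\ge3t$, use Claim 2 as in (b). Otherwise put $i''=\max(i,j')\le j+3t$. The factors $\tilde G_{j'}G_i^T$ and $\tilde G_iG_{j'}^T$ have norm $\lesssim\lambda^{-(\ell-i'')}$. There are three cases.

- If $j'=j$, this is $\lesssim\beta^{1/2}$, because $j$ is active and $\lambda^w\lesssim1$.
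- If $\ell-i''>t$, then $\ell-i''\ge(\ell-j)/4$, and the bound is $\lesssim\beta^{1/8}$.
- If $j'\ne j$ and $\ell-i''\le t$, both maps read $\Sigma$ only on its diagonal and on $\mathcal N$. Replace $\Sigma$ by $I$ at cost $\lesssim\nu$. The remainder $\mathcal S_j(E'^T)$ vanishes by (F2). ∎

## Appendix D: Sample Complexity

It remains to obtain $\tilde D$ from data. Known methods suffice for this step.

### D.1 Proof of Theorem 1

We use the stability of Jennrich's algorithm (Bhaskara et al., 2014, Section 2), in the following form. Suppose the matrix with columns $z_1,\dots,z_m\in\mathbb R^N$ has full column rank and singular values in $[1/\kappa,\kappa]$. Given $\sum_iz_i^{\otimes3}$ with entrywise error at most $\xi/\mathrm{poly}(N,\kappa)$, a polynomial-time algorithm returns all the rank-one terms to accuracy $\xi$, up to order, with probability $1-o(1)$.

Put $\pi=k/m$. Cumulants add over independent summands, and Gaussian noise has zero sixth cumulant. The sixth cumulant tensor of $y$ is therefore
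$$(\pi-15\pi^2+30\pi^3)\sum_iD_{\bullet i}^{\otimes6}.$$
The coefficient is known and is at least $1/(2m)$. Each entry is a fixed polynomial in moments of order at most six. Since $\|D\|\lesssim1$, Chebyshev's inequality estimates all entries to accuracy $\xi$ from $\mathrm{poly}(n,1+\sigma,1/\xi)$ samples, with probability $1-1/n$.

Take $z_i=D_{\bullet i}\otimes D_{\bullet i}=(\Phi\otimes\Phi)(A^*_{\bullet i}\otimes A^*_{\bullet i})$. Lemma 1 gives $\|\Phi\|\lesssim1$ and $\|\Phi^{-1}\|\lesssim\lambda^L$. With B2, we may take $\kappa=\mathrm{poly}(n)\lambda^{2L}$.

Each recovered term determines $D_{\bullet i}$ up to sign, through the leading singular pair of its $n\times n^5$ flattening. The loss in accuracy is a factor $\mathrm{poly}(n,\lambda^L)$. Taking $\xi=\delta/\mathrm{poly}(n,\lambda^L)$ gives the input required by Theorem 2. ∎

### D.2 Proof of Corollary 1

Adamczak (2016, Theorem 1.1 and the greedy step preceding it) proves the following for a variant of the algorithm of Spielman, Wang and Wright (2012). Let $D$ be any invertible matrix, and let the codes be Bernoulli–Rademacher with density in $[2/n,\alpha/\sqrt n]$. From $Cn\log n$ noiseless samples, the algorithm recovers the rows of the code matrix up to scaling and order, in polynomial time, with probability $1-o(1)$.

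Rescaling these rows to have nonzero entries $\pm1$ determines $D$ up to a signed permutation. Now apply Theorem 2. ∎
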